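\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\rP}{\mathrm{P}}
\newcommand{\rD}{\mathrm{D}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\fE}{f_{\mathrm{D},Z_{\mathrm{E}}}}
\DeclareMathOperator{\diam}{diam}

\title{A Short Proof of the Convergence Rates of\\
Best-scored Random Forest Density Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a one-page proof of the main theorem of Hang and Wen (2019),
namely the $L_1$ convergence rates of best-scored random density trees and
forests under three tail assumptions. The $L_1$ error is bounded by a sum over
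cells, and each split multiplies the mean of such a sum by an explicit factor.
Beyond this observation we need only the variance of a binomial variable and
Markov's inequality. All three rates are obtained as stated, for any rule of
selecting the trees. We also settle the remaining theorems of that paper:
almost sure $L_1$ consistency holds, while the $L_\infty$ rates hold in
dimension one and fail in every higher dimension.
\end{abstract}

\section{Introduction}

A histogram is the most direct way to estimate a density from independent
observations, and its $L_1$ theory is classical \citep{DG85}. A density forest
averages several histograms built on random partitions, so that the estimate
depends less on the position of any one cut. In the \emph{best-scored random
density forest} of \citet{HW19}, the partitions follow the purely random rule
of \citet{Bre00}, and each tree is the best of $k$ candidates. Their central
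result gives $L_1$ convergence rates for H\"older densities with polynomial
tails, exponential tails or compact support. It appears as their Theorem~4 for
trees and their Theorem~6 for forests.

Earlier analyses of this partition work along one branch of the tree.
\citet{BDL08} prove consistency in classification by counting the splits above
a cell, then those among them in a given direction, and then multiplying the
corresponding length ratios. \citet{GZ20} obtain classification rates with the
help of estimates on the height of the tree. Related models are treated by
\citet{AG14}, who compute moments of cells when all leaves are split
simultaneously, and by \citet{WH22}, who estimate densities with midpoint
splits. The argument of \citet{HW19} controls the largest cell through the
saturation level of a binary search tree \citep{Dev86}, and the sampling error
through a VC bound, covering numbers and Bernstein's inequality.

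We replace all of these tools by one recursion. On a cell $A$ with side
lengths $\ell_i(A)$, the expected $L_1$ error is at most a constant times
\[
n^{-1/2}\mu(A)^{1/2}+\sum_{i=1}^d\mu(A)\,\ell_i(A)^\alpha .
\]
Each term is a monomial in the side lengths. The mean of its sum over all
cells is therefore multiplied by $1+\lambda/j$ at the $j$th split, where
$\lambda$ is found by integrating a power over $[0,1]$. Depths of leaves and
extreme cells play no role.

The contributions are as follows.
\emph{(i)} We prove the $L_1$ rates with the original estimator, parameters
and exponents, taking the data-dependent selection of trees into account. The
whole proof is Section~\ref{sec:mainproof}.
\emph{(ii)} As complements, we prove almost sure consistency and determine
when the $L_\infty$ rates of \citet{HW19} are valid. It turns out that the
largest cell diameter does not tend to zero in probability when $d\ge2$, so a
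proof of the $L_1$ rates cannot rely on it.

Section~\ref{sec:method} defines the estimators. Section~\ref{sec:main} states
the theorems and compares them with earlier work. Section~\ref{sec:error}
states the auxiliary estimates, Section~\ref{sec:proofs} contains all proofs,
and Section~\ref{sec:conclusion} concludes.

\section{Methodology}\label{sec:method}

This section recalls the construction of \citet{HW19}.

\subsection{Notations}

Let $\rP$ be a probability measure on $\mathbb{R}^d$ with density $f$ with
respect to Lebesgue measure $\mu$, and let $\rD$ be the empirical measure of
$n\ge2$ independent observations from $\rP$. Put $B_r:=[-r,r]^d$. An
axis-parallel box $A$ has side lengths $\ell_1(A),\dots,\ell_d(A)>0$ and
diameter $\diam(A):=\sum_i\ell_i(A)$. For $\alpha\in(0,1]$, we call $f$
\emph{$\alpha$-H\"older continuous} if
\[
|f(x)-f(y)|\le c\,\|x-y\|_1^\alpha
\]
for a fixed constant $c$. This is needed only for $x,y$ in the cube that is
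being partitioned. Throughout,
\[
N:=n/\log n,\qquad c_T:=0.22,\qquad \gamma:=c_T\alpha/(4d).
\]
The constants implied by $\lesssim$ do not depend on $n$ or on the parameters
$p,k,m,\tau$ introduced below. The symbols $\Pr$ and $\E$ refer jointly to the
sample and the partitions.

\subsection{Purely Random Partitions}

A \emph{random split} of a box draws a direction $R$ uniformly from
$\{1,\dots,d\}$ and an independent ratio $S$ uniformly from $(0,1)$. It cuts
side $R$ in the proportion $S:(1-S)$, which yields two disjoint boxes.

Start from the single cell $B_r$, where $r\ge1$. Before step $j$ there are $j$
cells, numbered $1,\dots,j$. Draw $L_j$ uniformly from these numbers and apply
a random split $(R_j,S_j)$ to cell $L_j$. The lower piece keeps its number and
the upper piece receives the number $j+1$. All these variables are independent
of each other and of the sample. We write $Z:=(L_j,R_j,S_j)_{j\ge1}$, denote
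the partition after $p$ splits by $\cA_{Z,p}$, and denote its cell containing
$x$ by $A_{Z,p}(x)$.

\subsection{Best-scored Random Density Trees and Forest}

For $Q\in\{\rP,\rD\}$, the random density tree is
\[
f_{Q,Z}:=\sum_{A\in\cA_{Z,p}}\frac{Q(A)}{\mu(A)}\,\one_A .
\]
The original definition has a further term $Q(B_r^c)\one_{B_r^c}/\mu(B_r^c)$,
which vanishes because $\mu(B_r^c)=\infty$.

Let $Z_{tj}$, for $1\le t\le m$ and $1\le j\le k$, be independent copies of
$Z$. For each $t$, one of the candidates $Z_{t1},\dots,Z_{tk}$ is selected and
called $Z_t$. \citet{HW19} select by cross-validated log-likelihood; we allow
any measurable rule, which may use the sample. The best-scored random density
forest is
\[
\fE:=\frac1m\sum_{t=1}^m f_{\rD,Z_t}.
\]
The case $m=1$ is the best-scored random density tree, so every statement
below covers both estimators.

\section{Main Results and Statements}\label{sec:main}

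We treat consistency, $L_1$ rates and $L_\infty$ rates in turn. The main
theorem is Theorem~\ref{thm:main}, and its proof does not use the other two.

\subsection{Results on Consistency}

\begin{theorem}\label{thm:consistency}
Let $f$ be any density. Fix $k$ and $m$, and use the same sequences $Z_{tj}$
for all $n$. If $p_n\to\infty$, $p_n/n\to0$ and $r_n=p_n^{c_T/(8d)}$, then the
forest with $p_n$ splits of $B_{r_n}$ satisfies $\|\fE-f\|_1\to0$ almost
surely.
\end{theorem}

\subsection{Results on Convergence Rates under $L_1$-Norm}

From now on, numbers of splits are rounded up to integers.

\begin{theorem}[Main theorem]\label{thm:main}
Let $f$ be $\alpha$-H\"older continuous, and suppose that one of the following
cases holds.
\begin{itemize}
\item[(i)] $\rP(B_r^c)\lesssim r^{-\eta d}$ for all $r\ge1$, where $\eta>0$.
With $\Delta:=\alpha(c_T\eta+2)+2d(\eta+1)$, put
\[
p_n=N^{\frac{2d(\eta+1)+2\alpha}{\Delta}},\qquad
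r_n=N^{\frac{c_T\alpha}{2d\Delta}},\qquad
\varepsilon_n=N^{-\frac{c_T\alpha\eta}{2\Delta}}.
\]
\item[(ii)] $\rP(B_r^c)\lesssim e^{-ar^\eta}$ for all $r\ge1$, where
$a,\eta>0$. Put $r_n=\max\{1,(a^{-1}\log n)^{1/\eta}\}$ and
\[
p_n=N^{\frac{2d}{c_T\alpha+2d}}
(\log n)^{\frac{d+\alpha}{\eta}\frac{4d}{c_T\alpha+2d}},\qquad
\varepsilon_n=N^{-\frac{c_T\alpha}{2c_T\alpha+4d}}
(\log n)^{\frac{2d}{\eta}\frac{\alpha+d}{c_T\alpha+2d}}.
\]
\item[(iii)] $\rP(B_{r_0}^c)=0$, where $r_0\ge1$. Put
\[
p_n=N^{\frac{2d}{c_T\alpha+2d}},\qquad r_n=r_0,\qquad
\varepsilon_n=N^{-\frac{c_T\alpha}{2c_T\alpha+2d}}.
\]
\end{itemize}
Then for all $n\ge2$, $k,m\ge1$ and $\tau>0$, the forest with $p_n$ splits of
$B_{r_n}$ satisfies
\[
\|\fE-f\|_1\le C\bigl(1+k\,e^{\tau}p_n^{-\gamma/2}\bigr)\,\varepsilon_n
\]
with probability at least $1-e^{-\tau}$. The constant $C$ depends only on
$d,\alpha,c$ and the constants in the tail assumption.
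\end{theorem}

\subsection{Results on Convergence Rates under $L_\infty$-Norm}

\begin{theorem}\label{thm:sup}
Fix $r\ge1$, $\alpha\in(0,1]$, $k$ and $m$. Let $a_0:=4.33$, and build the
forest with $p_n=N^{2d/(c_T\alpha+4a_0d)}$ splits of $B_r$.
\begin{itemize}
\item[(i)] Let $d=1$, and let $f$ be $\alpha$-H\"older continuous on $B_r$ and
zero outside. Then, for every $\tau>0$, with probability at least
$1-e^{-\tau}$,
\[
\|\fE-f\|_\infty\lesssim k\,e^\tau N^{-\frac{c_T\alpha}{2c_T\alpha+8a_0}}.
\]
\item[(ii)] Let $d\ge2$. There are a Lipschitz density $f$ on $\mathbb{R}^d$,
supported in $B_1$, and a number $\delta>0$ such that
\[
\liminf_{n\to\infty}\Pr\bigl(\|\fE-f\|_\infty\ge\delta\bigr)>0 .
\]
\end{itemize}
\end{theorem}

\subsection{Comments and Discussions}

Theorem~\ref{thm:main} contains Theorems~4 and~6 of \citet{HW19}, and
Theorem~\ref{thm:consistency} contains their Theorem~3. Their statements leave
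the radius unspecified. We take it from their proofs, omitting a constant
factor in case~(i) that has no effect on our argument. Their constants depend
on $\tau$ and $m$. Here $m$ does not appear, and the dependence on $\tau$ and
$k$ vanishes as $n\to\infty$.

Two points in the original argument need more than a simplification. First,
the proof of their Proposition~8 asserts that the largest cell diameter is of
order $p^{-c_T/(4d)}$ in probability. It treats the directions of the cuts
above the longest cell as uniform, although that cell is singled out by those
very cuts. Lemma~\ref{lem:long} shows that the assertion is false for $d\ge2$.
By Theorem~\ref{thm:sup}, their $L_\infty$ results (Theorems~5 and~7) are
true for $d=1$ and false for $d\ge2$ once $\tau$ is large.

Second, their bound in case~(iii) contains the term $\sqrt{p_n/N}$, which is
of order $N^{-c_T\alpha/(2c_T\alpha+4d)}$ and exceeds the stated rate. The
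textbook bound $\sqrt{(p+1)/n}$ on the sampling error has the same defect.
Combining it with the branchwise estimate of \citet{BDL08} would thus repair
only cases~(i) and~(ii). Our recursion gives a sampling error of order
$p^{1/3}n^{-1/2}$ on a fixed cube, because the cells have very unequal
volumes. This proves case~(iii) as printed.

The recursion is a known device. For the weight $z^{\mathrm{depth}}$ on the
leaves of a binary search tree, it is the computation behind the martingale of
\citet{Jab01}; see \citet{CKMR05}, who also explain its relation to
fragmentation processes. What we add is its use on both parts of the $L_1$
error. The cellwise error bound and the outline of the consistency proof are
standard for histograms \citep{DG85}. Estimate~\eqref{eq:point}, which is used
only for the complements, is essentially that of \citet{BDL08}.
Lemma~\ref{lem:long} is a survival estimate of the kind studied for branching
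random walks by \citet{Bra78}. A related negative result is due to
\citet{BPS26}, who show that uniform splits along a prescribed branch produce
large aspect ratios with probability bounded away from zero.

\section{Error Analysis}\label{sec:error}

\subsection{A Fundamental Lemma}

The following lemma passes from one split to the whole partition.

\begin{lemma}\label{lem:split}
Let $w\ge0$ be a measurable function of a box, and let $\lambda\in\mathbb{R}$.
Suppose that a random split of any box $A$ into $A'$ and $A''$ satisfies
\[
\E\bigl[w(A')+w(A'')\bigr]\le(1+\lambda)\,w(A).
\]
Then for all $p\ge1$,
\[
\E\sum_{A\in\cA_{Z,p}}w(A)\le e^{\max\{\lambda,0\}}\,p^\lambda\,w(B_r).
\]
\end{lemma}

\subsection{Oracle Inequality under $L_1$-Norm}

Two choices of $w$ bound the estimation error and the approximation error.

\begin{proposition}\label{prop:oracle}
Let $r\ge1$, and let $f$ be $\alpha$-H\"older continuous on $B_r$. Put
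$M:=1+cd$. Then for all $p\ge1$,
\[
\E\int_{B_r}|\fE-f|\,d\mu\le
k\biggl(\sqrt{\frac{M(2r)^d}{n}}\,(ep)^{1/3}
+cd\,(2r)^{d+\alpha}p^{-\alpha/(3d)}\biggr).
\]
\end{proposition}

\subsection{Persistence of Long Cells}

The last lemma is needed only for the negative result,
Theorem~\ref{thm:sup}(ii).

\begin{lemma}\label{lem:long}
Let $d\ge2$ and $0\le q\le p$. Condition on the first $q$ splits and fix
$A\in\cA_{Z,q}$. With probability at least $1/2$, some cell $A'\subset A$ of
$\cA_{Z,p}$ has $\ell_1(A')\ge\ell_1(A)/2$.
\end{lemma}

Taking $q=0$ shows that, for every $p$, the largest cell diameter is at least
$r$ with probability at least $1/2$.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of the Main Theorem}\label{sec:mainproof}

\begin{proof}[Proof of Lemma~\ref{lem:split}]
Let $W_j:=\sum_{A\in\cA_{Z,j}}w(A)$. Step $j$ splits each existing cell with
probability $1/j$, so
\[
\E[W_j\mid\cA_{Z,j-1}]\le(1+\lambda/j)\,W_{j-1}\le e^{\lambda/j}\,W_{j-1}.
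\]
Iterate, and use $\log p\le\sum_{j=1}^p1/j\le1+\log p$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:oracle}]
Fix a box $A\subset B_r$. Since $\rP(A)/\mu(A)$ is the average of $f$ on $A$,
\begin{equation}\label{eq:osc}
\Bigl|f(x)-\frac{\rP(A)}{\mu(A)}\Bigr|\le c\,\diam(A)^\alpha
\le c\sum_{i=1}^d\ell_i(A)^\alpha,\qquad x\in A.
\end{equation}
Applied to unit cubes, this gives $f\le M$ on $B_r$. As $n\rD(A)$ is binomial,
\begin{equation}\label{eq:var}
\E|\rD(A)-\rP(A)|\le\sqrt{\rP(A)/n}\le\sqrt{M\mu(A)/n}.
\end{equation}
Condition on $Z$, integrate \eqref{eq:osc} over $A$, add \eqref{eq:var} and
sum over the cells. This yields
\begin{equation}\label{eq:cells}
\E\int_{B_r}|f_{\rD,Z}-f|\,d\mu\le
\sqrt{\frac Mn}\;\E\sum_{A\in\cA_{Z,p}}\mu(A)^{1/2}
+c\sum_{i=1}^d\E\sum_{A\in\cA_{Z,p}}\mu(A)\,\ell_i(A)^\alpha .
\end{equation}
We apply Lemma~\ref{lem:split} to these sums, using
$\E[S^s+(1-S)^s]=2/(1+s)$ for $s>-1$.
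\begin{itemize}
\item For $w=\mu^{1/2}$, a split multiplies the weight by $4/3$ on average.
Hence $\lambda=1/3$.
\item For $w=\mu\,\ell_i^\alpha$, a split in direction $i$ multiplies the
weight by $2/(2+\alpha)\le1-\alpha/3$ on average, and any other split
preserves it. Hence we may take $\lambda=-\alpha/(3d)$.
\end{itemize}
So \eqref{eq:cells} is at most the expression in parentheses in the
proposition. Finally, whichever candidates are selected, we have pointwise
\begin{equation}\label{eq:select}
|\fE-f|\le\frac1m\sum_{t=1}^m\sum_{j=1}^k|f_{\rD,Z_{tj}}-f| .
\end{equation}
Each pair $(\rD,Z_{tj})$ has the law of $(\rD,Z)$, which gives the factor $k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $p=p_n$ and $r=r_n\ge1$. In all three cases,
\begin{equation}\label{eq:par}
p\lesssim n,\qquad r^{d+\alpha}\lesssim p^\gamma,\qquad
p^{-2\gamma}\lesssim\varepsilon_n,\qquad \rP(B_r^c)\lesssim\varepsilon_n .
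\end{equation}
Indeed, in case~(i) the exponent of $N$ in $p$ is less than one,
$\varepsilon_n=r^{-\eta d}$, and $p^\gamma\ge r^{d+\alpha}\,r^{\eta d}$. In
cases~(ii) and~(iii), $r$ grows at most like a power of $\log n$, the tail is
$\rP(B_r^c)\lesssim1/n$, and $N^{2d/(c_T\alpha+2d)}\lesssim p\lesssim n$, so
that $p^{-2\gamma}\lesssim N^{-c_T\alpha/(c_T\alpha+2d)}\lesssim\varepsilon_n$.

Since $\gamma=0.055\,\alpha/d$, we have $1/6\ge3\gamma$ and
$\alpha/(3d)\ge6\gamma$. Proposition~\ref{prop:oracle} and \eqref{eq:par} now
give
\[
\E\int_{B_r}|\fE-f|\,d\mu
\lesssim k\bigl(p^{\gamma/2-1/6}+p^{\gamma-\alpha/(3d)}\bigr)
\lesssim k\,p^{-5\gamma/2}\lesssim k\,p^{-\gamma/2}\varepsilon_n .
\]
By Markov's inequality, the integral is at most $e^\tau$ times its mean with
probability at least $1-e^{-\tau}$. The error outside $B_r$ equals
$\rP(B_r^c)\lesssim\varepsilon_n$.
\end{proof}

\subsection{Proofs of the Complementary Results}

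Fix $x\in B_r$. When a side of the cell containing $x$ is cut, the piece
containing $x$ keeps at most the fraction $\max\{S,1-S\}$ of that side, and
this maximum has mean $3/4$. Lemma~\ref{lem:split} therefore applies to
$w(A)=\one_A(x)\diam(A)$ with $\lambda=-1/(4d)$, and gives
\begin{equation}\label{eq:point}
\E\diam(A_{Z,p}(x))\le2rd\,p^{-1/(4d)}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:consistency}]
By \eqref{eq:select}, it suffices to treat one candidate $Z$. Given $Z$,
\[
\|f_{\rD,Z}-f_{\rP,Z}\|_1
=\max_{\sigma}\sum_{A\in\cA_{Z,p_n}}\sigma_A\bigl(\rD(A)-\rP(A)\bigr),
\]
where $\sigma$ runs over the $2^{p_n+1}$ choices of signs. By the inequality
of \citet{Hoe63}, an average of $n$ independent variables in $[-1,1]$ exceeds
its mean by $\epsilon>0$ with probability at most $e^{-n\epsilon^2/2}$. The
maximum thus exceeds $\epsilon$ with probability at most
$2^{p_n+1}e^{-n\epsilon^2/2}$. This is summable in $n$, so the estimation
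error tends to zero almost surely.

For the approximation error, put $\kappa:=c_T/(8d)$ and $r:=p^\kappa$. Let
$T_p$ replace a function by its averages on the cells of the $p$-split
partition of $B_r$, and by zero outside $B_r$. Then $T_pf=f_{\rP,Z}$. Since
$T_p$ is an $L_1$ contraction,
\[
\|T_pf-f\|_1\le2\|f-g\|_1+\|T_pg-g\|_1 .
\]
Now $f$ is the $L_1$ limit of a sequence of nonnegative, compactly supported
Lipschitz functions $g$. It therefore suffices to show, for each such $g$,
that $\|T_pg-g\|_1\to0$ almost surely as $p\to\infty$.

Let $g$ have Lipschitz constant $K$ and support in $B_s$. Let $h_p(u)$ be the
diameter of the cell containing $u$ when $Z$ is run on $B_1$ for $p$ steps.
For $r\ge s$, the nonnegative functions $g$ and $T_pg$ have equal integrals,
so
\[
\|T_pg-g\|_1=2\int_{B_s}(g-T_pg)_+\,d\mu
\le2K\int_{B_s}r\,h_p(x/r)\,dx
=2Kr^{d+1}\int_{B_{s/r}}h_p(u)\,du .
\]
The function $h_p$ is nonincreasing in $p$. For $2^i\le p<2^{i+1}$ with
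$2^{i\kappa}\ge s$, the right-hand side is thus at most
\[
Y_i:=2K\,2^{(i+1)\kappa(d+1)}\int_{B_{s2^{-i\kappa}}}h_{2^i}(u)\,du .
\]
By \eqref{eq:point}, $\E Y_i$ is at most a constant times
$2^{i(\kappa-1/(4d))}$. This is summable in $i$, so $Y_i\to0$ almost surely.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:long}]
Condition also on $L_{q+1},\dots,L_p$. The descendants of $A$ then form a
fixed finite binary tree, with independent random splits at its inner nodes.
We prove the following by induction on this tree, for every starting box $A$
and every $x\in[0,1/2]$: with probability at least $x$, some leaf has first
side at least $(1-x)\ell_1(A)$. The lemma is the case $x=1/2$.

The claim is clear for a single leaf. Otherwise consider the split at the
root. If its direction is not $1$, both children inherit the first side of
$A$. Their subtrees are independent, so the probability of success is at least
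$1-(1-x)^2=2x-x^2$.

If its direction is $1$, the larger child has first side $(1-y)\ell_1(A)$,
where $y$ is uniform on $(0,1/2)$. For $y\le x$ we have
$(1-y)(1-(x-y))\ge1-x$. By the induction hypothesis for that child, with $x-y$
in place of $x$, the probability of success is at least
$2\int_0^x(x-y)\,dy=x^2$. Altogether it is at least
\[
\Bigl(1-\frac1d\Bigr)(2x-x^2)+\frac{x^2}{d}
=x+\Bigl(1-\frac2d\Bigr)(x-x^2)\ge x . \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sup}]
Write $p=p_n$, and note that $p\to\infty$ and $p^8\lesssim n$.
Lemma~\ref{lem:split} applies to $w=\mu^{-1/2}$ with $\lambda=3$. Bounding a
maximum by a sum and using \eqref{eq:var}, we obtain in every dimension
\begin{equation}\label{eq:supvar}
\E\|f_{\rD,Z}-f_{\rP,Z}\|_\infty
\le\sqrt{\frac Mn}\;\E\sum_{A\in\cA_{Z,p}}\mu(A)^{-1/2}
\lesssim\frac{p^3}{\sqrt n}\lesssim\frac1p .
\end{equation}

\emph{(i)} Here $\diam(A)=\mu(A)$, and Lemma~\ref{lem:split} applies to
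$w=\mu^2$ with $\lambda=-1/3$. By \eqref{eq:osc} and Jensen's inequality,
\[
\E\|f_{\rP,Z}-f\|_\infty
\le c\,\Bigl(\E\sum_{A\in\cA_{Z,p}}\mu(A)^2\Bigr)^{\alpha/2}
\lesssim p^{-\alpha/6}.
\]
Together with \eqref{eq:select} and \eqref{eq:supvar}, this gives
$\E\|\fE-f\|_\infty\lesssim kp^{-\gamma}\le
kN^{-c_T\alpha/(2c_T\alpha+8a_0)}$. Markov's inequality finishes this case.

\emph{(ii)} Multiply $1+x_1$ by a nonnegative Lipschitz function that equals
one on $B_{1/2}$ and zero outside $B_1$, and normalize. The result is a
Lipschitz density $f$ with $f(x)=b(1+x_1)$ on $B_{1/2}$, for some $b>0$.

With some probability $\rho>0$, the first $2d$ splits produce a cell $A$ with
$B_{1/4}\subset A\subset B_{1/2}$: it suffices that they cut the cell
containing the origin twice in each direction, once in $(1/4,1/2)$ and once in
$(-1/2,-1/4)$. Let $p\ge2d$. By Lemma~\ref{lem:long}, with probability at
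least $\rho/2$, the partition $\cA_{Z,p}$ has a cell inside $B_{1/2}$ whose
first side is at least $1/4$. Let $G$ be the event that all $k$ candidates for
the first tree have such a cell. Then $\Pr(G)\ge(\rho/2)^k$.

On $G$, take the lowest-numbered such cell of each candidate, and mark the two
points obtained by shifting its center by $\pm1/16$ in the first coordinate.
The selected tree $f_{\rD,Z_1}$ has equal values at one of these $k$ pairs of
points, where the values of $f$ differ by $b/8$. Hence
\begin{equation}\label{eq:bad}
|f_{\rD,Z_1}-f|\ge b/16\quad\text{at some marked point.}
\end{equation}

It remains to show that the other trees do not cancel this error. By
\eqref{eq:osc}, \eqref{eq:point} and \eqref{eq:supvar},
\[
\sup_{x\in B_r}\E|f_{\rD,Z}(x)-f(x)|\lesssim p^{-1}+p^{-1/(4d)}\to0 .
\]
The event $G$ and the marked points depend only on $Z_{11},\dots,Z_{1k}$, so
they are independent of the sample and of the other candidates. By Markov's
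inequality, on $G$ and outside an event of probability $o(1)$,
\[
\sum_{t=2}^m\sum_{j=1}^k|f_{\rD,Z_{tj}}-f|\le b/32
\quad\text{at all $2k$ marked points.}
\]
With \eqref{eq:bad}, this gives $|\fE-f|\ge\delta:=b/(32m)$ at some marked
point. Almost surely no marked point lies on a cut of any candidate, so
$\fE-f$ is continuous there and the bound holds for the essential supremum.
Thus $\Pr(\|\fE-f\|_\infty\ge\delta)\ge(\rho/2)^k-o(1)$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The $L_1$ rates of best-scored random density trees and forests follow from
one recursion for sums over cells, applied to $\mu^{1/2}$ and to
$\mu\,\ell_i^\alpha$. Selecting among $k$ candidates multiplies the bound on
the expected error by at most $k$, and averaging trees does not increase it.
The same recursion leads to almost sure consistency and to the $L_\infty$ rate
on the line. In higher dimensions long cells persist. Their total volume is
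too small to spoil the $L_1$ rates, but they rule out uniform consistency for
a fixed number of trees and candidates.

\end{document}
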